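\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Pa}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A converse to the Bennett-Orlicz maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wellner (2017) used the Bennett-Orlicz norm to bound expected maxima of variables with Bennett type tails. Such union bounds pass to convex hulls. We show that, up to a universal constant, no better bound follows from Bennett's inequality for the Laplace transform. Consider a finite class of bounded functions on a finite measure space, and all random measures which satisfy that inequality within a factor $2$. Their largest expected maximal deviation is equivalent to the best union bound over a list of functions whose convex hull contains the class. The main step turns a mixture of exponential inequalities into a union bound, with no loss depending on the dimension. We also make a comparison with i.i.d.\ sums. For $m$ centered functions bounded by one, the worst ratio of the best union bound to $1+E\max_f|\sum_i f(X_i)|$ has order $(\log m/\log\log m)^{1/2}$.
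\end{abstract}

\tableofcontents

\section{Maximal inequalities and convex hulls}

Let $\mu$ be a finite measure on a measurable space $\X$. We write $\mu(u)=\int u\,d\mu$, identify functions which agree $\mu$-a.e., and set
\[
\phi(x)=e^x-1-x,\qquad \Lambda(u)=\mu(\phi(u)).
\]
If $\xi$ is a random finite nonnegative measure, we call $Z=\xi-\mu$ a {\sl Bennett process} when
\begin{equation}\label{bennett}
E e^{Z(u)}\le 2e^{\Lambda(u)}\qquad\text{for all bounded measurable }u.
\end{equation}
This is the inequality behind the tail bound of Bennett (1962), with the factor $2$ which is customary for Orlicz norms. It holds for $\xi=\sum_i\delta_{X_i}$ if the $X_i$ are independent and $\mu$ is the sum of their laws. It also holds for Poisson processes and for sampling without replacement.

For $p>0$ define
\[
\|u\|_{(p)}=\inf_{\theta>0}\frac{p+\Lambda(\theta u)}{\theta}.
\]
This is a one-sided Orlicz norm for $\phi$, whose convex conjugate is Bennett's function $h_2(x)=(1+x)\log(1+x)-x$. If $u\le b$ and $\mu(u^2)\le\sigma^2$, with $b,\sigma>0$, then
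\begin{equation}\label{wellner}
\|u\|_{(\log(1+k))}\le\frac{\sigma^2}{b}\,h_2^{-1}\Big(\frac{b^2}{\sigma^2}\log(1+k)\Big).
\end{equation}
The right side is the bound $\tau\Psi_2^{-1}(k;L)$ for a maximum of $k$ variables in Lemma 3.3 of Wellner (2017), with $\tau=\sqrt2\sigma$ and $L=\sqrt2b/\sigma$. That lemma refines the Bernstein-Orlicz inequality of van de Geer and Lederer (2013). Arcones and Gin\'e (1995) gave maximal inequalities for sequences, in which the $k$th variable is measured at level $k$.

A maximal inequality for a list of functions also controls its convex hull. For a class $\F$, the best bound obtained in this way is
\[
U(\F)=\inf\Big\{\max_k\|u_k\|_{(\log(1+k))}:\ \F\subset\conv\{u_1,u_2,\dots\}\Big\},
\]
where the infimum is over finite lists of bounded functions. There are many other ways to use (\ref{bennett}), including chaining, bracketing, PAC-Bayesian mixtures and mutual information. The best bound which {\sl any} argument can draw from it is
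\[
W(\F)=\sup\Big\{E\max_{f\in\F}Z(f)_+:\ Z\text{ is a Bennett process}\Big\}.
\]
Our main result is that these quantities are equivalent. Throughout, $C$ and $c$ denote positive universal constants.

\begin{thm}\label{main}
For every finite measure $\mu$ and every finite class $\F$ of bounded measurable functions,
\[
\tfrac14W(\F)\le U(\F)\le C\,W(\F).
\]
\end{thm}

For sub-Gaussian linear processes the corresponding statement is the convex hull form of the majorizing measure theorem (Talagrand 1987, 2021). There the Gaussian process is itself the worst case, up to a constant. Empirical processes do not have this role in Theorem~\ref{main}, and we determine by how much they can fall short of it. For $m\ge16$ let
\[
\kappa_m=\Big(\frac{\log m}{\log\log m}\Big)^{1/2}.
\]

\begin{thm}\label{loss}
Let $X_1,\dots,X_n$ be i.i.d.\ $P$ and $\mu=nP$. Let $\F$ consist of at most $m$ measurable functions with $|f|\le1$ and $Pf=0$, and put $M=1+E\max_{\F}|\sum_if(X_i)|$.

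(i) \ $U(\F)\le C\kappa_mM$.

(ii) For every $m\ge16$ there are such $n$, $P$ and $\F$ with $U(\F)\ge c\kappa_mM$.
\end{thm}

Applied directly to the $m$ functions, the right side of (\ref{wellner}) can be of order $\kappa_m^2M$. Thus the best choice of a list reduces the worst loss to its square root, and no further.

Section 2 contains the easy half of Theorem~\ref{main}. Section 3 contains the main step, and Section 4 completes the proof and extends it to the exact Laplace transform of a finitely valued independent sample. Theorem~\ref{loss} is proved in Section 5. Related work is discussed in Section 6, and three auxiliary lemmas are proved in the Appendix.

\section{Union bounds and codes}

\begin{lem}\label{easy}
$W(\F)\le4U(\F)$.
\end{lem}

\begin{proof}
Suppose that $\|u_k\|_{(\log(1+k))}<1$ for every $k$. By (\ref{bennett}) and Markov's inequality, $P(Z(u_k)>t)\le2(1+k)^{-t}$ for $t\ge1$. Hence
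\[
E\max_kZ(u_k)_+\le2+2\sum_{k\ge2}\frac1{k^2\log k}\le4,
\]
and this bound passes to the convex hull.
\end{proof}

For the upper bounds on $U$ it is enough to treat finite spaces. Indeed, replace each $f$ by its conditional expectation $f'$ on a finite partition $\Pa$, chosen so that $\|f-f'\|_\infty\le\epsilon$, and call the new class $\F'$. Interleaving the functions $f-f'$ with a list for $\F'$, and using $\|u\|_{(2p)}\le2\|u\|_{(p)}$, gives $U(\F)\le4U(\F')+o(1)$ as $\epsilon\to0$. Lemma~\ref{easy} gives $W(\F')\le W(\F)+o(1)$. Finally, by Jensen's inequality, a Bennett process $Z$ on the finite set $\Pa$ extends to the Bennett process $u\mapsto Z(E_\mu(u|\Pa))$ on $\X$. From now on, {\sl $\X$ is finite and all its points have positive mass}.

A {\sl code} is a finite family of functions $w$, called words, with lengths $\ell(w)$ satisfying $\sum_we^{-\ell(w)}\le1$. We can merge $A$ codes by adding $\log A$ to all lengths. We can also merge codes numbered $1,2,\dots$ by adding $j$ to the lengths in the $j$th code.

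Given a code and $p\ge1$, put
\[
N_p(g)=\sup\{z(g):\ z\ge-\mu,\ \ z(w)\le\Lambda(w)+\ell(w)+p\ \text{ for all words }w\},
\]
where $z$ ranges over signed measures. The functional $N_p$ is sublinear, and
\begin{equation}\label{rules}
N_p(w)\le\Lambda(w)+\ell(w)+p,\qquad N_p(g)\le N_p(g')+\mu(g'-g)\ \text{ if }g\le g'.
\end{equation}
In particular, if $1_B$ is a word, then
\begin{equation}\label{error}
|g|\le\epsilon1_B\quad\text{implies}\quad N_p(g)\le\epsilon\{3\mu(B)+\ell(1_B)+p\}.
\end{equation}
We write $K(Q|\nu)$ for relative entropy and $\|\cdot\|_2$ for the norm of $L_2(\mu)$.

\section{From mixtures to union bounds}

\begin{prop}\label{round}
Let $p\ge1$ be an integer and $\nu$ a probability on a finite set $\Omega$. Let $u_\omega$, $\omega\in\Omega$, be functions on $\X$ with $\Lambda(u_\omega)\le p$. Let $\Q$ be the set of probabilities $Q\le e^p\nu$. Then there is a code such that
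\[
N_p(E_Qu)\le Cp\qquad\text{for all }Q\in\Q.
\]
\end{prop}

Here $E_Qu=\sum_\omega Q(\omega)u_\omega$, and we usually omit $\omega$.

Drawing the words at random from $\nu$ almost works, but adds to their lengths a term depending on the dimension (Lemma~\ref{sample}). We shall split $u$ into increments of increasing dimension. The $j$th increment is so regular that a sum of $r_j$ independent copies of it can serve as one word, and this divides the unwanted term by $r_j$.

\begin{proof}
We construct a bounded number of codes, which are merged at the end.

\medskip\noindent{\bf Step 1: truncation.}
Since $|x|\le e\phi(x)$ for $x\le-1$, (\ref{rules}) gives $N_p(E_Q[u1_{\{u<-1\}}])\le ep$. Next take as a word
\[
G=\log\big(1+E_\nu[e^u1_{\{u>2p\}}]\big).
\]
Since $e^x\le2\phi(x)$ for $x\ge2$, we have $\Lambda(G)+\mu(G)=\mu(e^G-1)\le2p$. By Jensen's inequality,
\[
\exp\big(\tfrac12E_Q[u1_{\{u>2p\}}]\big)\le1+e^pE_\nu[e^{u/2}1_{\{u>2p\}}]\le e^G.
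\]
Thus $N_p(E_Q[u1_{\{u>2p\}}])\le Cp$ by (\ref{rules}). We may therefore assume that $-1\le u\le2p$. Put $v=e^u$.

\medskip\noindent{\bf Step 2: the increments.}
Let $r_0=1$ and $\X_0=\emptyset$. For $j\ge1$ let
\[
r_j=3^{p\,100^j},\qquad \X_j=\{a\in\X:\ E_\nu\phi(u(a))>r_j^{-6}\}.
\]
Then $\mu(\X_j)\le pr_j^6\le r_j^7$. Put $D_j=\X_{j+1}\setminus\X_j$. Choose $J\ge2$ so large that $r_J\ge|\X|$ and that $u=0$ outside $\X_J$, $\nu$-almost surely.

We construct partitions $\Pa_j$ of $\X_j$. For $1\le j<J$, apply Lemma~\ref{regular} separately to $D_{j-1}$ and to each cell of $\Pa_{j-1}$, with the normalized measure $\mu$ and with
\[
Y(a)=e^{-2p}v(a)\in L_2(\nu),\qquad\epsilon=r_j^{-10},\qquad\gamma=e^{-r_j^2}.
\]
Let $\Pa_J$ consist of singletons. By induction, $\log|\Pa_j|\le r_j^{25}$.

Let $v_j=E_\mu(v|\Pa_j)$ on $\X_j$ and $v_j=1$ elsewhere, and define
\[
\psi_j=\log v_{j+1}-\log v_j,\qquad0\le j<J.
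\]
Then $u=\sum_j\psi_j$ and $|\psi_j|\le3p$. Also, $\psi_j$ is constant on the cells of $\Pa_{j+1}$ and vanishes outside $\X_{j+1}$. We need three properties of these increments.

First, $e^{\psi_j}-1$ and $v_{j+1}-v_j$ both have integral zero on $\X_j$. Hence $\Lambda(\psi_j)=\Lambda(\log v_{j+1})-\Lambda(\log v_j)$, and
\begin{equation}\label{telescope}
\Lambda(\psi_j1_{\X_j})=-\mu(\psi_j1_{\X_j}),\qquad\sum_j\Lambda(\psi_j)=\Lambda(u)\le p.
\end{equation}

Second, for $j\ge1$ and $Q\in\Q$,
\begin{equation}\label{power}
\int_{\X_j}\big\{(E_Qe^{\psi_j})^{r_j}-1\big\}\,d\mu\le1.
\end{equation}
To see this, write $r=r_j$. On a cell of $\Pa_j$, the number $E_Q(v(a)/v_j)-1$ is the inner product in $L_2(\nu)$ of $v(a)-v_j$ with $(dQ/d\nu)/v_j$. The latter vector has norm at most $e^{p+1}$, and $e^{3p+1}\le r$. So $E_Q(v/v_j)\le1+r^{-9}$ outside a subset of $\X_j$ of measure at most $2e^{-r^2}\mu(\X_j)$. On that subset it is at most $e^{3p}$. Since $e^{\psi_j}=E_\mu(v/v_j|\Pa_{j+1})$, Jensen's inequality bounds the left side of (\ref{power}) by $r^7(2r^{-8}+2e^{3pr-r^2})\le1$.

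Third, for $j\ge1$ and $Q\in\Q$,
\begin{equation}\label{small}
E_Q\phi(\psi_j)\le r_j^{-5},\qquad|E_Q\psi_j|\le r_j^{-2}\qquad\text{on }D_j.
\end{equation}
Indeed, on $D_j$ we have $\psi_j=\log v_{j+1}\ge-1$. Convexity of $y\mapsto\phi(\log y)$ gives $E_\nu\phi(\psi_j)\le r_j^{-6}$ there, and $x^2\le e\phi(x)$ for $x\ge-1$.

\medskip\noindent{\bf Step 3: the Gaussian part.}
On the sets $D_j$ we must center the increments before adding copies of them. Let
\[
\chi=\sum_{j\ge1}\psi_j1_{D_j},\qquad T=\{E_Q\chi:\ Q\in\Q\}.
\]
By (\ref{telescope}), $\|\chi\|_2^2\le ep$. If $\mathbb G$ is the isonormal Gaussian process on $L_2(\mu)$, then
\[
E\sup_{t\in T}\mathbb G(t)\le p+E\log E_\nu e^{\mathbb G(\chi)}\le p+ep/2.
\]
The majorizing measure theorem (Talagrand 1987; 2021, Theorem 2.10.1) provides sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and maps $\pi_k:T\to T_k$ such that $\sum_k2^{k/2}\|t-\pi_kt\|_2\le CE\sup_T\mathbb G$ for all $t\in T$. Fix $t=E_Q\chi$ and put $d_k=\|t-\pi_kt\|_2+2^{-k}$, so that $\sum_k2^{k/2}d_k\le Cp$.

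Let $k_0$ be the least $k\ge0$ with $2^k\ge p$. For $j\ge1$ let $k_j$ be the least $k\ge k_0$ with $r_jd_k\le2^{k/2}$. The $k_j$ are nondecreasing, and $k_j\ge j$ because $d_k\ge2^{-k}$. Define
\[
f_0=0,\qquad f_j=1_{D_j}\,\pi_{k_j}t\quad(j\ge1).
\]
If $k_j=k>k_0$, then $2^k/r_j\le2\cdot2^{(k-1)/2}d_{k-1}$ by minimality. The terms $2^{k_j}/r_j$ with a common value of $k_j$ add up to at most twice the first of them. Therefore
\begin{equation}\label{kj}
\sum_{j\ge0}2^{k_j}/r_j\le Cp.
\end{equation}

Now $\sum_jf_j=\sum_{k\ge k_0}g_k$, where $g_{k_0}=\pi_{k_0}t$ and
\[
g_k=(\pi_kt-\pi_{k-1}t)\sum_{j\ge1:\,k_j\ge k}1_{D_j}\qquad(k>k_0).
\]
The indices in the last sum form a final segment which contains every $j\ge k$. So as $Q$ varies, $g_k$ takes at most $(k+1)2^{2^{k+1}}$ values. If $k_j\ge k$ and $j\ge1$, then $2^k\le Cpr_j\le Cr_j^{3/2}$ by (\ref{kj}). Thus only finitely many $k$ occur, and (\ref{small}) gives $\|g_k\|_\infty\le C2^{-4k/3}$.

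For each nonzero $g_k$ take the word $g_k/(2^{-k/2}\|g_k\|_2+\|g_k\|_\infty)$, with length $C2^k$. Its $\Lambda$ is at most $2^k$, since $\phi(x)\le x^2$ for $x\le1$. By (\ref{rules}),
\begin{equation}\label{gauss}
N_p\Big(\sum_jf_j\Big)\le C\sum_{k\ge k_0}\big(2^{k/2}\|g_k\|_2+2^k\|g_k\|_\infty\big)\le Cp.
\end{equation}

\medskip\noindent{\bf Step 4: sharing the entropy among the levels.}
Put $\epsilon_j=r_{j+1}^{-8}$. By Lemma~\ref{cover}, the vectors
\[
s_j(Q)=\big(E_Q\psi_j,\ E_Q\Lambda(\psi_j)\big),\qquad Q\in\Q,
\]
can be covered by at most $\exp(r_{j+1}^{44})$ closed sup-norm balls of radius $\epsilon_j$. For each $Q$ and $j$ choose a ball containing $s_j(Q)$. Let $Q_j$ minimize $K(Q'|\nu)$ over those $Q'\in\Q$ for which $s_i(Q')$ lies in the chosen ball for all $i\le j$. Put $Q_{-2}=Q_{-1}=\nu$ and $H_j=K(Q_j|\nu)$.

The constraint sets are convex, decrease with $j$, and contain $Q$. So $H_j$ is nondecreasing and $H_j\le p$. The Pythagorean inequality for minimizers of relative entropy over convex sets (Csisz\'ar 1975) gives
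\begin{equation}\label{pyth}
K(Q_j|Q_{j-2})\le H_j-H_{j-2}.
\end{equation}
As $Q$ varies, $Q_j$ takes at most $\exp(r_{j+1}^{45})$ values. In particular, $Q_{j-2}$ takes at most $\exp(\sqrt{r_j})$ values.

\medskip\noindent{\bf Step 5: sampling.}
Fix $j$, write $r=r_j$, and consider the random function
\[
V=\sum_{i=1}^r(\psi_{j,\omega_i}-f_j),\qquad\omega_1,\dots,\omega_r\ \text{ i.i.d. }Q_j.
\]
We claim that
\begin{equation}\label{cost}
E\Lambda(V)\le3rE_{Q_j}\Lambda(\psi_j)+C2^{k_j}.
\end{equation}
This is clear for $j=0$. Let $j\ge1$. By (\ref{telescope}) and (\ref{power}), the contribution of $\X_j$ is at most $1+rE_{Q_j}\Lambda(\psi_j1_{\X_j})$. On $D_j$ put $\alpha=E_{Q_j}\psi_j-f_j$ and $y=E_{Q_j}\phi(\psi_j)$. There $EV=r\alpha$ and $Ee^V\le e^{r(\alpha+y)}$, while $r(|\alpha|+y)\le1$ by (\ref{small}). Hence
\[
E\phi(V)\le\phi(r(\alpha+y))+ry\le2r^2\alpha^2+3ry\qquad\text{on }D_j.
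\]
Moreover, $\|\alpha1_{D_j}\|_2\le d_{k_j}+2\epsilon_j\mu(D_j)^{1/2}\le2\cdot2^{k_j/2}/r$. This proves (\ref{cost}).

For each possible pair $(Q_{j-2},f_j)$ we apply Lemma~\ref{sample} with accuracy $\epsilon_j$. The reference law is that of $V$ when the $\omega_i$ are drawn from $Q_{j-2}$. The target laws are those of $V$ under the measures $Q_j$ which occur with this pair. By (\ref{pyth}), their relative entropies are at most $r(H_j-H_{j-2})$. The logarithmic terms in Lemma~\ref{sample} are at most $C\log r_{j+1}$.

Merge the resulting codes over all pairs and all $j$. This adds at most $\sqrt r+C2^{k_j}+j+1$ to the lengths. For every $Q$ we then have an average $\bar V$ of words with
\[
|E_Q\psi_j-f_j-\bar V/r|\le3\epsilon_j1_{\X_{j+1}}.
\]
Take also the words $1_{\X_{j+1}}$, with lengths $j+1$. From (\ref{rules}), (\ref{error}), (\ref{cost}) and $E_{Q_j}\Lambda(\psi_j)\le E_Q\Lambda(\psi_j)+2\epsilon_j$ we obtain
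\[
N_p(E_Q\psi_j-f_j)\le C\Big\{E_Q\Lambda(\psi_j)+H_j-H_{j-2}+\frac{2^{k_j}+\sqrt{r_j}+\log r_{j+1}}{r_j}\Big\}.
\]
Here we used $p+j\le C\log r_{j+1}$. By (\ref{telescope}), (\ref{kj}) and $H_j\le p$, the right sides add up to at most $Cp$. Adding (\ref{gauss}) completes the proof.
\end{proof}

\section{The converse inequality}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{easy}, only the second inequality remains. Fix $b>W(\F)$, and consider the compact sets
\[
\mathcal K_0=\{z\ge-\mu:\ z(1)\le\Lambda(1)+1\},\qquad\mathcal E=\{z\in\mathcal K_0:\ \max_\F z(f)\ge b\}.
\]
No Bennett process takes all its values in $\mathcal E$. Thus for each probability $\pi$ on $\mathcal E$ there is a $u$ with $\int e^{z(u)-\Lambda(u)}d\pi(z)>2$. By weak compactness, finitely many $u$ suffice. The minimax theorem then gives a finitely supported probability $\nu$ such that
\begin{equation}\label{mixture}
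\int e^{z(u)-\Lambda(u)}\,d\nu(u)\ge2\qquad\text{for all }z\in\mathcal E.
\end{equation}
(If $\mathcal E$ is empty, any $\nu$ will do.)

For each $z\in\mathcal E$ there is an integer $p\ge1$ such that the event $A=\{u:z(u)-\Lambda(u)\ge p/10\}$ has $\nu(A)\ge e^{-p}$. Otherwise the integral in (\ref{mixture}) would be at most $\sum_{p\ge0}e^{(p+1)/10-p}<2$. Since $\mathcal E$ is bounded, only finitely many $p$ are needed.

Put $u^{(p)}=\min\{1,p/\Lambda(u)\}\,u$. By convexity $\Lambda(u^{(p)})\le p$, and $z(u^{(p)})\ge p/10$ on $A$. So $Q=\nu(\cdot|A)$ satisfies
\begin{equation}\label{detect}
Q\le e^p\nu,\qquad z(E_Qu^{(p)})\ge p/10.
\end{equation}

For each $p$ apply Proposition~\ref{round} to the functions $u^{(p)}$, and call its constant $C_0\ge1$. Add $p$ to the lengths in the $p$th code. Merge these codes, together with the constant word $1$ of length $1$. The result is a code, since $e^{-1}+\sum_{p\ge1}e^{-p}<1$. Let
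\[
\mathcal K=\{z\ge-\mu:\ z(w)\le\Lambda(w)+\ell(w)\text{ for all its words }w\}.
\]
Suppose that $z'\in\mathcal K$ and $\max_\F z'(f)\ge20C_0b$. Then $z=z'/(20C_0)$ belongs to $\mathcal E$. Proposition~\ref{round} gives $z(E_Qu^{(p)})\le p/20$, which contradicts (\ref{detect}). Hence $z(f)\le20C_0b$ for all $z\in\mathcal K$ and $f\in\F$.

By linear programming duality, $\F/(20C_0b)$ is contained in the convex hull of the functions
\[
\frac{w}{\Lambda(w)+\ell(w)}\quad(w\text{ a word}),\qquad-\frac{1_{\{a\}}}{\mu(\{a\})}\quad(a\in\X),\qquad0.
\]
List the words first, in order of increasing length. The $k$th has $\ell\ge\max\{1,\log k\}\ge\frac12\log(1+k)$, so the corresponding function has $\|\cdot\|_{(\log(1+k))}\le2$. The remaining functions have $\|\cdot\|_{(p)}\le1$ for every $p$, as is seen by letting $\theta\to\infty$. Thus $U(\F)\le40C_0b$.
\end{proof}

The theorem remains true when Bennett's bound is replaced by the exact Laplace transform of an independent sample. Let $X_1,\dots,X_n$ be independent, each with finitely many values. For $u=(u_1,\dots,u_n)$ put
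\[
\Lambda_0(u)=\log E\exp\sum_i\{u_i(X_i)-Eu_i(X_i)\}.
\]
Define $U_0$ as $U$, with $\Lambda_0$ in place of $\Lambda$. Define $W_0$ as $W$, with the supremum over all random linear functionals $Z$ such that $Ee^{Z(u)}\le2e^{\Lambda_0(u)}$ for every $u$.

\begin{cor}
For every finite class $\F$ of such $n$-tuples, $\frac14W_0(\F)\le U_0(\F)\le CW_0(\F)$.
\end{cor}

\begin{proof}
The first inequality is proved as in Lemma~\ref{easy}. For the second, let $\X$ be the disjoint union of the ranges $R_i$ of the $X_i$, and let $\mu$ be the sum of their laws. Let $L$ be the span of the functions $1_{R_i}$. Direct minimization gives $\Lambda_0(u)=\min_{g\in L}\Lambda(u+g)$. So a Bennett process which vanishes on $L$ is admissible for $W_0$.

Repeat the preceding proof with $b>W_0(\F)$, allowing only measures $z$ which vanish on $L$. It gives $\F\subset\conv\{u_k\}+L$ with $\|u_k\|_{(\log(1+k))}\le Cb$. Now $\Lambda_0\le\Lambda$, and $\Lambda_0$ vanishes on $L$. It remains to append to the list the finitely many elements of $L$ which are used, and to double all its members.
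\end{proof}

This includes selector processes $\sum_it_i(X_i-EX_i)$, where the $X_i$ are Bernoulli variables with arbitrary parameters.

\section{Empirical processes indexed by $m$ functions}

By Theorem~\ref{main}, we can bound $U$ without constructing a list. We begin with nonnegative functions.

\begin{prop}\label{positive}
Let $T$ consist of at most $m$ functions from the finite set $\X$ to $[0,1]$. Suppose that $E\max_T\eta(t)\le1$, where $\eta$ is a Poisson process with intensity $\mu$. Then $E\max_T\xi(t)\le C\kappa_m$ whenever $\xi-\mu$ is a Bennett process.
\end{prop}

\begin{proof}
Let $\tau$ be the random element of $T$ which maximizes $\xi(t)$. Replace $\xi$ by $E(\xi|\tau)$. This preserves (\ref{bennett}) and $E\xi(\tau)$, and makes $\xi$ a function of $\tau$. For any bounded random function $u$, the variational formula for relative entropy and (\ref{bennett}) give
\begin{equation}\label{info}
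E\{\xi(u)-\mu(e^u-1)\}\le I(u;\tau)+\log2.
\end{equation}
Here $I$ is mutual information, and $I(u;\tau)\le\log m$. Since $\mu(\tau)\le1$, the choice $u=\tau$ settles bounded values of $m$. Assume that $m$ is large, and define $\Gamma$ by $\log\Gamma=(\log m\,\log\log m)^{1/2}$.

Let $\tau'=\tau1_{\{\tau\le1/\log m\}}$. Taking $u=\tau'\log m$ in (\ref{info}) gives $E\xi(\tau')\le4$.

Let $\tau''=\tau1_{\{d\xi/d\mu>\Gamma\}}$. For $u=\tau''\log\Gamma$ we have $\mu(e^u-1)\le\Gamma\mu(\tau'')\le\xi(\tau'')$. So
\[
E\xi(\tau'')\le\frac{\log(2m)}{\log\Gamma-1}\le C\kappa_m.
\]

To treat the rest, choose $R\le C\kappa_m$ with $\log R\ge8$ and $R\log R\ge8\log(1+\Gamma^2)$. For $0\le j\le J=\lfloor\log_2\log m\rfloor$, let $y_j$ be the restriction of $\xi/R$ to
\[
\{2^{-j-1}<\tau\le2^{-j},\ d\xi/d\mu\le\Gamma\}.
\]
It suffices to show that $S=\sum_j2^{-j}Ey_j(\X)\le12$. Put $b_j=\sum_{i\le j}Ey_i(\X)$, so that $\sum_j2^{-j}b_j\le2S$.

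Given $\tau$, run two independent Poisson processes on $\X$ in continuous time. The {\sl signal} has rate $y_j$ during $[j,j+1)$, and the {\sl noise} has rate $\mu/\Gamma$ at all times. Only their sum is observed. Let $A_a(s)$ be the compensator, in the observed filtration, of the number of points at $a$ up to time $s$. Put
\[
B(s)=\{a:\ A_a(s)>2\mu(\{a\})\},\qquad B_j=B(j+1).
\]
Since $J+1\le\Gamma$, the noise contributes at most $\mu(\{a\})$ to $A_a(j+1)$. The rest of $\sum_aA_a(j+1)$ has expectation $b_j$. Hence $E\mu(B_j)\le b_j$.

The relative entropy of a Poisson law with mean $x+y$ from one with mean $x$ is at most $y\log(1+y/x)$. Comparing the observations with pure noise, we get $I(B_j;\tau)\le b_j\log(1+\Gamma^2)$. Now (\ref{info}) with $u=1_{B_j}\log R$ gives
\[
\frac{E\xi(B_j)}R\le\frac{Rb_j+b_j\log(1+\Gamma^2)+\log2}{R\log R}\le\frac{b_j}4+1.
\]
Call a point arriving at $a$ at time $s$ {\sl late} if $a\in B(s)$. The sets $B(s)$ are predictable and increasing. So the last display bounds the expected number of late signal points in $[j,j+1)$.

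Counting processes without common jumps, whose compensators are continuous and tend to infinity, become independent unit Poisson processes when each is run on the clock of its compensator (Meyer 1971). Therefore the counting measure of all points which are not late is dominated by a Poisson process $\eta'$ with intensity $2\mu$. We have $E\eta'(\tau)\le E\max_T\eta'(t)\le2$. A signal point in $[j,j+1)$ contributes more than $2^{-j-1}$ to the integral of $\tau$. Hence
\[
S\le4+\sum_j2^{-j}(b_j/4+1)\le6+S/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loss}]
(i) We use the decomposition theorem for empirical processes (Bednorz and Martynek 2022; Talagrand 2021, Theorem 6.8.3). For a centered class it gives $\F\subset\F_1+\F_2$, where $0\in\F_1$ and
\[
\sqrt n\,\gamma_2(\F_1,L_2(P))+\gamma_1(\F_1,L_\infty)\le CM,\qquad E\sup_{\F_2}\sum_i|f(X_i)|\le CM.
\]
Here $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals.

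Let $Z=\xi-\mu$ be a Bennett process. By (\ref{bennett}) its increments satisfy Bernstein's inequality. Chaining with two distances (Dirksen 2015, Theorem 3.5) therefore gives $E\sup_{\F_1}|Z(f)|\le CM$.

We need at most $m$ members of $\F_2$. They are bounded by $CM$, because $|f|\le1$ on $\F$ and $\gamma_1$ controls the $L_\infty$ diameter of $\F_1$. Splitting a Poisson sample into blocks of size $n$ shows that $E\max\eta(|f|)\le CM$ over these members. Since $Z(f)\le\xi(|f|)+\mu(|f|)$, Proposition~\ref{positive}, applied to the functions $|f|/(CM)$, gives $W(\F)\le C\kappa_mM$. Now apply Theorem~\ref{main}.

(ii) For bounded $m$, one function with values $\pm1$ suffices. Otherwise let $s=2n$ be the largest even integer with $s^{4s^2}\le m$, so that $n\ge c\kappa_m$. Put $q=s^4$, and let $P$ be uniform on $\X=\{1,\dots,q\}^s$. For each symmetric $s\times s$ matrix with entries in $\{1,\dots,q\}$, let $A\subset\X$ be the set of its rows. Let $\F$ consist of the functions $1_A-P(A)$. There are at most $q^{s^2}\le m$ of them, and $nP(A)\le1$.

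Any two points of a set $A$ have a symbol in common. So $\max_A\sum_i1_A(X_i)$ is at most one plus the number of pairs of observations with a symbol in common. The expected number of these pairs is at most $\binom n2s^2/q\le1$. Thus $M\le3$.

Let $a_1,\dots,a_s$ be the rows of a uniformly random symmetric matrix, and put $\xi=\frac12\sum_i\delta_{a_i}$. Each independent entry occurs in at most two rows. In this situation the generalized H\"older inequality of Finner (1992) gives $E\prod_ig(a_i)\le(Pg^2)^{s/2}$ for $g\ge0$. Therefore
\[
Ee^{\xi(u)}\le(Pe^u)^n\le\exp\mu(e^u-1),
\]
and $Z=\xi-\mu$ is a Bennett process. For $A=\{a_1,\dots,a_s\}$ we have $Z(1_A-P(A))\ge n-1$. By Lemma~\ref{easy}, $U(\F)\ge(n-1)/4$.
\end{proof}

\section{Comparisons with earlier results}

\noindent{\bf 1.} Convex hull theorems are known for Gaussian processes (Talagrand 1987), for Rademacher processes (Bednorz and Lata{\l}a 2014), and for some other canonical processes; see Lata{\l}a (2023). Hu and Wang (2026) show that they can fail under log-convex tails. Talagrand (2021, Chapter 13) raises the question for positive selector processes. These works compare the union bound with one given process. Theorem~\ref{main} identifies the union bound with the worst case over all Bennett processes, and it holds even when, as in Theorem~\ref{loss}(ii), the given process is much smaller.

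\medskip\noindent{\bf 2.} Park and Pham (2024) cover the event that a positive empirical process is large by half-spaces of small total probability. Their cover concerns the empirical measures which can occur. A convex hull bound must also deal with averages of such measures, like the measure $\xi$ in the proof of Theorem~\ref{loss}(ii).

\medskip\noindent{\bf 3.} Inequality (\ref{mixture}) is a PAC-Bayesian bound, or a fractional cover, and Proposition~\ref{round} rounds it to a list. Audibert and Bousquet (2007) relate such bounds to generic chaining. For covers by up-sets, the analogous rounding problem is Talagrand's conjecture on expectation thresholds. A proof of that conjecture was released by OpenAI in 2026 (see arXiv:2612.46441); it is not used here.

\medskip\noindent{\bf 4.} Theorem~\ref{main} is not a formal consequence of duality, since it fails for other Laplace transforms. On $\mathbb R^d$ take $\Lambda(u)=-\log(1-|u|^2)$ for $|u|<1$ and $\Lambda(u)=\infty$ otherwise. Let $\F$ be a $\frac12$-net of the unit sphere. Any random vector satisfying (\ref{bennett}) has coordinates with bounded second moments, so $W(\F)\le C\sqrt d$. If a list has $\|u_k\|_{(\log(1+k))}\le b$, then $|u_k|\le b/\log(1+k)$. Test the inclusion $\F\subset\conv\{u_k\}$ on a standard Gaussian vector orthogonal to the first $\lfloor d/2\rfloor$ members. This gives $c\sqrt d\le Cb/\sqrt{\log d}$, so that $U(\F)\ge c\sqrt{d\log d}$.

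\medskip\noindent{\bf 5.} Several devices in the proofs have earlier sources. Step 4 uses convexity to sum over scales, in the spirit of Talagrand's ellipsoid theorem and of van Handel (2018). Inequalities like (\ref{info}) are used by Russo and Zou (2016). Hiding a signal in noise, as in Proposition~\ref{positive}, is related to the planting argument of Mossel, Niles-Weed, Sun and Zadik (2022).

\section{Appendix: partitions, coverings and sampling}

The first lemma uses the energy increment method, as in the weak regularity lemma of Frieze and Kannan (1999). What matters here is its mild dependence on $\gamma$.

\begin{lem}\label{regular}
Let $Y$ map a finite probability space into the unit ball of a Hilbert space, and let $0<\epsilon,\gamma\le\frac12$. Write $Y_S=E(Y|S)$. Call $S$ regular if $P(\langle h,Y-Y_S\rangle>\epsilon\,|\,S)\le\gamma$ for all $\|h\|\le1$. There is a partition with at most $\exp\{60\epsilon^{-2}\log^2(1/(\epsilon\gamma))\}$ cells whose irregular cells have total probability at most $\gamma$.
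\end{lem}

\begin{proof}
Split an irregular set $S$ into $S^+=S\cap\{\langle h,Y-Y_S\rangle>\epsilon\}$ and $S\setminus S^+$, using an $h$ which violates regularity. Continue with the pieces. Along the path of a random point, the conditional means form a martingale in the unit ball. This martingale moves by more than $\epsilon$ at each plus step, so the expected number of plus steps is at most $\epsilon^{-2}$. Every step is a plus step with conditional probability at least $\gamma$. So the expected number of all steps is at most $\epsilon^{-2}/\gamma$.

Stop a path after $a=\lceil4\epsilon^{-2}\rceil$ plus steps, or after $b=\lceil4\epsilon^{-2}/\gamma\rceil$ steps in all. By Markov's inequality, the irregular final cells have probability at most $\frac12$. A final cell is determined by the positions of its plus steps, so there are at most $(b+1)^a$ cells. Repeat the construction inside the irregular cells, for $\lceil\log_2(1/\gamma)\rceil$ rounds in all.
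\end{proof}

The next lemma and its perceptron proof are known; see Zhang (2002).

\begin{lem}\label{cover}
Let $x_1,\dots,x_d$ be vectors of norm at most $B$ in a Hilbert space. The set $\{(\langle q,x_i\rangle)_{i\le d}:\|q\|\le L\}$ can be covered by at most $(2d+1)^{(LB/\epsilon)^2}$ sup-norm balls of radius $\epsilon$.
\end{lem}

\begin{proof}
Start with $q'=0$. While $|\langle q-q',x_i\rangle|>\epsilon$ for some $i$, add $\pm\epsilon B^{-2}x_i$ to $q'$, using the sign of that inner product. Each step lowers $\|q-q'\|^2$ by at least $\epsilon^2/B^2$. So there are at most $(LB/\epsilon)^2$ steps, each with $2d$ possibilities.
\end{proof}

The last lemma rests on the Poisson sampling rule of Li and El Gamal (2018).

\begin{lem}\label{sample}
Consider a finite set of functions $V$ on $\X$, bounded by $B$ and constant on the cells of a partition with $d$ cells. Let $\pi,\pi_1,\dots,\pi_A$ be probabilities on this set with $K(\pi_i|\pi)<\infty$, and let $0<\epsilon\le B$. There is a code, with words from this set, having the following property. For each $i$, some average of words is uniformly within $\epsilon$ of $E_{\pi_i}V$, and the corresponding average of $\Lambda+\ell$ is at most
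\[
C\{E_{\pi_i}\Lambda(V)+K(\pi_i|\pi)+\log(B/\epsilon)+\log\log(16Ad)\}.
\]
\end{lem}

\begin{proof}
Let $V_1,V_2,\dots$ be i.i.d.\ $\pi$, and let $t_1<t_2<\cdots$ be the points of an independent unit Poisson process. Put $q=d\pi_i/d\pi$, and let $k^*$ minimize $t_k/q(V_k)$. The pairs $(t_k/q(V_k),V_k)$ with $q(V_k)>0$ form a Poisson process with intensity $dt\times\pi_i$. So $V_{k^*}$ has law $\pi_i$ and is independent of the minimum $\zeta$, which is standard exponential. Given both, $k^*-1$ is Poisson with mean at most $\zeta q(V_{k^*})$. Hence
\[
E\log k^*\le E_{\pi_i}\log(1+q)\le K(\pi_i|\pi)+1.
\]

Take a group of $n=\lceil2(B/\epsilon)^2\log(8d)\rceil$ independent copies of this construction. By Hoeffding's inequality, with probability at least $\frac34$ the average of the selected functions is uniformly within $\epsilon$ of $E_{\pi_i}V$. By Markov's inequality, with probability at least $\frac34$ the average of $\Lambda(V_{k^*})+\log k^*$ is at most four times its mean.

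Take $g=\lfloor\log_2A\rfloor+1$ independent groups. With positive probability, every $i$ has a group in which both events occur. Fix such a realization. Give the $k$th function of each sequence the length $\log(2ngk^2)$, and keep the finitely many functions which were selected.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} Arcones, M. A. and Gin\'e, E. (1995). On the law of the iterated logarithm for canonical $U$-statistics and processes. {\em Stochastic Process. Appl.} {\bf 58}, 217--245.

\bibitem{AB} Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. {\em J. Mach. Learn. Res.} {\bf 8}, 863--889.

\bibitem{BL} Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. {\em Ann. of Math.} {\bf 180}, 1167--1203.

\bibitem{BM} Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. {\em Ann. Probab.} {\bf 50}, 397--417.

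\bibitem{Be} Bennett, G. (1962). Probability inequalities for the sum of independent random variables. {\em J. Amer. Statist. Assoc.} {\bf 57}, 33--45.

\bibitem{Cs} Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. {\em Ann. Probab.} {\bf 3}, 146--158.

\bibitem{Di} Dirksen, S. (2015). Tail bounds via generic chaining. {\em Electron. J. Probab.} {\bf 20}, no. 53.

\bibitem{Fi} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\em Ann. Probab.} {\bf 20}, 1893--1901.

\bibitem{Fr} {\em Fractional vs. expectation thresholds: an exposition of a variation of OpenAI's proof of Talagrand's conjecture.} arXiv:2612.46441.

\bibitem{FK} Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. {\em Combinatorica} {\bf 19}, 175--220.

\bibitem{HW} Hu, X. and Wang, H. (2026). Failure of convex-hull bounds under log-convex tails. arXiv:2607.00538.

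\bibitem{La} Lata{\l}a, R. (2023). Bounding suprema of canonical processes via convex hull. In {\em High Dimensional Probability IX}. Birkh\"auser.

\bibitem{LE} Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. {\em IEEE Trans. Inform. Theory} {\bf 64}, 6967--6978.

\bibitem{Me} Meyer, P.-A. (1971). D\'emonstration simplifi\'ee d'un th\'eor\`eme de Knight. In {\em S\'eminaire de Probabilit\'es V}, 191--195. Springer.

\bibitem{MNSZ} Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.

\bibitem{PP} Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. {\em Ann. of Math.} {\bf 199}, 1293--1321.

\bibitem{RZ} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In {\em Proceedings of AISTATS}.

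\bibitem{T87} Talagrand, M. (1987). Regularity of Gaussian processes. {\em Acta Math.} {\bf 159}, 99--149.

\bibitem{T21} Talagrand, M. (2021). {\em Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

\bibitem{GL} van de Geer, S. and Lederer, J. (2013). The Bernstein-Orlicz norm and deviation inequalities. {\em Probab. Theory Related Fields} {\bf 157}, 225--250.

\bibitem{vH} van Handel, R. (2018). Chaining, interpolation, and convexity. {\em J. Eur. Math. Soc.} {\bf 20}, 2413--2435.

\bibitem{We} Wellner, J. A. (2017). The Bennett-Orlicz norm. arXiv:1703.01721.

\bibitem{Zh} Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. {\em J. Mach. Learn. Res.} {\bf 2}, 527--550.

\end{thebibliography}

\end{document}
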